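\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage{algorithm,algorithmic}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\se}{\widehat{\sigma}}
\newcommand{\tO}{\widetilde{O}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Inductive Pairwise Ranking with Fewer Comparisons than Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

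\begin{abstract}
We consider ranking $n$ items with $d$-dimensional features from comparisons of randomly chosen pairs, under the transitive Feature Low Rank (FLR) model of Niranjan and Rajkumar. For error $\epsilon$ and margin $\Delta$, their guarantee asks for at least order $d^2\log n/(\epsilon^2\Delta^4)$ pairs. Estimating the latent rank-$r$ matrix at the parametric rate would bring this down to $dr/(\epsilon\Delta^2)$. We show that the rank can be removed. For the logit, the probit or any other analytic link, with winning probabilities bounded away from zero, a polynomial-time algorithm needs only $\tO(d/(\epsilon\Delta^2))$ comparisons. The bound does not depend on $n$, on $r$, or on the conditioning or coherence of the features. For the logit link with winning probabilities at least $p_0$ and $r\gtrsim\log^3 n$, we determine the optimal number of comparisons up to logarithmic factors: it is $d\min\{r,1/\epsilon,1/p_0\}/(\epsilon\Delta^2)$.
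\end{abstract}

\section{Introduction}
In \textit{non-active} ranking, a learner receives noisy comparisons of $m$ random pairs out of $n$ items, with $K$ comparisons for each pair. It must return an ordering that is wrong on at most an $\epsilon$ fraction of all pairs. The problem is called \textit{inductive} when every item comes with a feature vector in $\R^d$. Features allow a comparison of two items to inform us about many others, so $m$ may be far smaller than $n$.

Niranjan and Rajkumar~\cite{NR} formalized this through the FLR model. In that model the winning probabilities, once passed through a link function, are a rank-$r$ bilinear form in the features. Their main theorem concerns transitive preferences with margin $\Delta$ and an $L$-Lipschitz link. It states that error $\epsilon$ is reached with probability $1-3/n^3$ when
\begin{equation}\label{eq:old}
m\gtrsim \frac{d^2\log n}{\kappa^8\epsilon^2\Delta^4},\qquad K\gtrsim\frac{mL^2\log n}{n^2\Delta^2\epsilon},
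\end{equation}
where $\kappa\le1$ is the inverse condition number of the features. The proof of their Lemma~1 also uses $K\ge 11\log n/P_{\min}^2$, where $P_{\min}$ is the least winning probability. Their algorithm first estimates the latent matrix and then sorts. That matrix has order $dr$ degrees of freedom, and so the natural target for such a method is $dr/(\epsilon\Delta^2)$ comparisons. We show that transitivity lets one go below this target by a factor of $r$, up to logarithms.

\paragraph{Our Contributions: }We know of no earlier guarantee for this model that is linear in $d$ at every rank. The results are as follows.
\begin{enumerate}
\item \textit{Algorithm: }We combine (a) a linear smoother that works for arbitrary features with (b) a semidefinite relaxation of the set of orderings, built on a factorized form of the triangle inequality.
\item \textit{Guarantee: }For a fixed Lipschitz link and a fixed lower bound $p_0$ on $P_{\min}$, the algorithm needs $\tO(d/(\epsilon\Delta^2))$ pairs. If the link is analytic, $O(\log m)$ comparisons per pair suffice (Theorem~\ref{thm:main} and Corollary~\ref{cor:links}).
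\item \textit{Unknown links: }With one comparison per pair and no knowledge of the link, an exhaustive search needs $\tO(d\min\{r,1/\epsilon\}/(\epsilon h^2))$ comparisons, where $h\ge\Delta/L$ is the margin of the winning probabilities (Theorem~\ref{thm:free}).
\item \textit{Optimality: }For the logit link and $r\gtrsim\log^3n$, the better of these two bounds is optimal up to logarithmic factors, jointly in $d$, $r$, $\epsilon$, $\Delta$ and $p_0$ (Theorem~\ref{thm:lower}).
\end{enumerate}

\subsection{Related Work and Background}
We review ranking models first, then matrix completion, and then the sources of the techniques we use.

\paragraph{Ranking Models: }Three lines of work are closest to ours.
\begin{enumerate}
\item \textit{Score models with features: }Sample complexity bounds for ranking with features appear in \cite{CHD17,SR,KTDEI}. These works rank by fitting one score for each item. They do not cover a general bilinear interaction.
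\item \textit{Low rank models: }Rajkumar and Agarwal~\cite{RA} introduced preference matrices that have low rank under a link, and \cite{NR} added features. Both papers deduce a ranking guarantee from a Frobenius norm guarantee. An entrywise mean squared error of order $\epsilon\Delta^2$ gives ranking error $\epsilon$.
\item \textit{Noisy sorting: }Without features, the problem is that of Braverman and Mossel~\cite{BM}. Mao, Weed and Rigollet~\cite{MWR} showed that its minimax error is of order $n/(mh^2)$. They also gave an efficient, nearly optimal multistage algorithm for the case in which all pairs have the same constant margin. Graf, Carpentier and Verzelen~\cite{GCV}, working with permuted bi-isotonic matrices, obtained the optimal dependence on the margin in polynomial time. Theorem~\ref{thm:main} replaces $n$ by $d$ in the noisy sorting rate, up to logarithms, and assumes no monotonicity of the winning probabilities.
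\end{enumerate}

\paragraph{Inductive Matrix Completion: }The completion step of \cite{NR} relies on \cite{CHD15}. Sharper tools are now available.
\begin{enumerate}
\item \textit{Noisy completion: }Yang and Ma~\cite{YM} obtain a mean squared error that decays as $1/m$ once $m\gtrsim dr^2\log n$, with further factors for coherence and conditioning.
\item \textit{Generalized trace regression: }Lee et al.~\cite{LJJVY} allow non-linear links and treat bilinear preferences explicitly. Their upper and lower bounds on the squared Frobenius error scale as $dr/m$, up to logarithms and factors determined by the design and the curvature of the link.
\end{enumerate}
A mean squared error of $dr/m$ leads to the benchmark $dr/(\epsilon\Delta^2)$ mentioned above. Our algorithm can succeed when $m$ is much smaller than $dr$.

\paragraph{Techniques: }Projecting the rescaled observations on the feature space is a standard step; see for example the initialization in \cite{YM}. To dispense with incoherence we use a ridge variant of the reweighting of Cohen et al.~\cite{CLMMPS}. Our relaxation is motivated by the triangle inequalities for linear ordering~\cite{GJR} and by the logarithmic factorization norm of the triangular matrix~\cite{KP}. Comparing a semidefinite optimum with the planted solution follows Gu\'edon and Vershynin~\cite{GV}, and bounding the noise in terms of the error itself is in the spirit of Fei and Chen~\cite{FC}. The new ingredients are the pivot constraint~\eqref{eq:pivot} and a multiscale analysis in which all blocks at one scale share a single budget of $\tO(d)$ dimensions.

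\section{Feature-aware Ranking}
\subsection{Notation and Preliminaries}
\textit{General notation: }We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry. The all-ones vector is $\mb 1$. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. The notation $\tO$ hides powers of logarithms of the parameters other than $n$, including the failure probability $\delta$. Let $n\ge2$ and $N=\binom n2$, so that $2N\le n^2\le4N$.\\
\textit{Items and features: }The known feature matrix is $\mb A=[\mb a_1,\dots,\mb a_n]\in\R^{d\times n}$. It is arbitrary.\\
\textit{Link functions: }A link is a strictly increasing function $\psi:(0,1)\to\R$, applied to matrices entry by entry. Examples are $\logit(p)=\log(p/(1-p))$, the probit, and the linear link $2p-1$.\\
\textit{Preference matrices: }Item $i$ beats item $j$ with probability $P_{ij}$, where $P_{ij}+P_{ji}=1$. We write $i\succ j$ if $P_{ij}>1/2$, and $\cP_n^{ST}$ is the set of preference matrices for which $\succ$ is transitive. Put
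\[
P_{\min}=\min_{i\ne j}P_{ij},\qquad \Delta=\min_{i\neq j}|\psi(P_{ij})-\psi(1/2)|,\qquad h=\min_{i\ne j}|P_{ij}-1/2|.
\]
As in \cite{NR} we assume $\Delta>0$. For $\mb P\in\cP_n^{ST}$ the relation $\succ$ is then a total order, which we call the \textit{true order}. The loss $\dist(\sigma,\mb P)$ is the fraction of the $N$ pairs that the permutation $\sigma$ orders against $\succ$. We let $p_0\in(0,1/2)$ be a known lower bound on $P_{\min}$. If $\psi$ is $L$-Lipschitz on $[p_0,1-p_0]$, then $h\ge\Delta/L$.

\subsection{Feature Low Rank Model}
The FLR class $\cP_n(\psi,r,\mb A)$ of \cite{NR} consists of the preference matrices with $\psi(\mb P)=\mb A^\top\mb L\mb A$ for some $\mb L\in\R^{d\times d}$ of rank at most $r$. It is convenient to symmetrize the link. Set
\begin{equation}\label{eq:M}
\phi(p)=\frac{\psi(p)-\psi(1-p)}2,\qquad \mb M=\phi(\mb P)=\mb A^\top\frac{\mb L-\mb L^\top}{2}\mb A .
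\end{equation}
Then $\mb M$ is skew-symmetric of rank at most $2r$, and $M_{ij}\ge\Delta$ whenever $i\succ j$. For the three links named above, $\phi=\psi$.

We need a bounded and nearly unbiased estimate of each observed entry of $\mb M$. Call $g:\{0,1\}^K\to[-B,B]$ a \textit{$(B,\beta)$-estimator} if
\[
|\Ex\, g(y^1,\dots,y^K)-\phi(p)|\le\beta
\]
whenever $y^1,\dots,y^K$ are independent Bernoulli$(p)$ variables with $p\in[p_0,1-p_0]$.

\begin{proposition}\label{prop:g}
A $(B,\beta)$-estimator exists in each of the following cases.
\begin{enumerate}
\item The link is $2p-1$, with $K=1$, $B=1$ and $\beta=0$.
\item The link is the logit, with $B=1+\log K$ and $\beta=e^{-Kp_0}/(Kp_0)$.
\item The link is real analytic on $[p_0,1-p_0]$, with $B=2\phi(1-p_0)$ and $\beta=C_1e^{-c_1K}$. Here $C_1,c_1>0$ depend only on $\psi$ and $p_0$.
\item The link is $L$-Lipschitz on $[p_0,1-p_0]$, with $B=L/2$ and $\beta=L/(2\sqrt K)$.
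\end{enumerate}
\end{proposition}

These estimators are not new. Part~2 uses harmonic numbers in place of logarithms, a device familiar from entropy estimation, and part~3 follows from a theorem of Nacu and Peres~\cite{NP}. The proof is in the appendix. Table~\ref{tab:summary} lists the resulting sample complexities.

\begin{table}[t]
\centering
\caption{Sufficient sample sizes for error $\epsilon$ in the transitive FLR model, with $\psi$ and $p_0$ fixed. The second row is the benchmark given by a mean squared error of $dr/m$. The last row uses exhaustive search.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\hline
\textbf{Method} & \textbf{Link} & \textbf{Pairs} $m$ & \textbf{Per pair} $K$\\
\hline
Niranjan--Rajkumar & Lipschitz & $O(d^2\log n/(\kappa^8\epsilon^2\Delta^4))$ & see \eqref{eq:old}\\
Parametric benchmark & & $dr/(\epsilon\Delta^2)$ & \\
\hline
Theorem~\ref{thm:main} & analytic & $\tO(d/(\epsilon\Delta^2))$ & $O(\log m)$\\
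Theorem~\ref{thm:main} & Lipschitz & $\tO(d/(\epsilon\Delta^2))$ & $\tO(1/(\epsilon\Delta^2))$\\
Theorem~\ref{thm:free} & Lipschitz, unknown & $\tO(d\min\{r,1/\epsilon\}/(\epsilon\Delta^2))$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Problem Setup and Solution Approach}
We observe a collection $\Xi$ of $m$ pairs $(i,j)$ with $i<j$, drawn uniformly at random. The draws may be without replacement, as in \cite{NR}, or with replacement, which permits $m>N$. Each drawn pair comes with a vector $\mb y_{ij}\in\{0,1\}^K$ of fresh independent Bernoulli$(P_{ij})$ outcomes. The goal is a permutation $\se$ with small $\dist(\se,\mb P)$.

For the upper bounds it is enough to study \textit{independent designs}. Such a design consists of independent trials, each yielding at most one pair with its outcomes, and every pair appears $m/N$ times in expectation. Sampling with replacement is an independent design. So is including each pair independently with probability $m/N$, and conditioning this design on $|\Xi|=m$ gives sampling without replacement. The binomial variable $|\Xi|$ has mode $m$, and by Chebyshev's inequality it lies within $2\sqrt m$ of $m$ with probability at least $3/4$. Hence $\Pr(|\Xi|=m)\ge1/(7\sqrt m)$. Passing to sampling without replacement therefore multiplies failure probabilities by at most $7\sqrt m$.

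\subsection{Algorithm}
Assume $m\ge2d$ and put
\[
\ell=\lceil\log_2(m/d)\rceil,\qquad \nu=n^2d/m .
\]
Our method, Smoothed Pivot Ranking (SPR), is Algorithm~\ref{alg:spr}. It does not take $r$, $\Delta$ or $\epsilon$ as input. It has two subroutines.
\begin{enumerate}
\item \textit{Feature smoothing (Subroutine~\ref{alg:fs}): }This builds a matrix $\mb S$ that plays the role of the projection on the feature space. The exact projection could spread one observation of an unusual item over many other items, so we reduce the weight of such items. At most a $d/m$ fraction of the items is set aside, and the rest form a set $T$.
\item \textit{Pivot relaxation (Subroutine~\ref{alg:pr}): }For non-negative $\mb x,\mb y\in\R^T$, let $\cF(\mb x,\mb y)$ be the set of matrices $\mb Z\in\R^{T\times T}$ that can be written as
\[
Z_{ij}=\langle\mb p_i,\mb q_j\rangle\quad\text{with}\quad\|\mb p_i\|^2\le x_i,\quad\|\mb q_j\|^2\le y_j .
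\]
Let $\cX$ be the set of $\mb X\in[0,1]^{T\times T}$ such that $\mb X+\mb X^\top=\mb 1\mb 1^\top$ and
\begin{equation}\label{eq:pivot}
\frac{\mb X}{\ell+1}\in\cF(\mb X_{\cdot v},\mb 1)+\cF(\mb 1,\mb X_{v\cdot})\qquad\text{for every }v\in T.
\end{equation}
Here $\mb X_{\cdot v}$ and $\mb X_{v\cdot}$ are column $v$ and row $v$ of $\mb X$. We read $X_{ij}$ as the extent to which $i$ is placed ahead of $j$. The constraint expresses that $i$ can be ahead of $j$ only if $i$ is ahead of the \textit{pivot} $v$ or $v$ is ahead of $j$.
\end{enumerate}

Membership $\mb Z\in\cF(\mb x,\mb y)$ means that $\mb Z$ is the off-diagonal block of a positive semidefinite Gram matrix with diagonal at most $(\mb x,\mb y)$. This condition is jointly convex in $(\mb Z,\mb x,\mb y)$, and linear optimization over $\cX$ is a semidefinite program of polynomial size with bounded variables. It is strictly feasible: take $\mb X=\frac12\mb 1\mb 1^\top$ and all Gram matrices equal to $\frac1{4(\ell+1)}\mb 1\mb 1^\top+\frac18\mb I$. It can thus be solved to the required accuracy in polynomial time.

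\floatname{algorithm}{Subroutine}
\begin{algorithm}[t]
\caption{FS: Feature Smoothing}\label{alg:fs}
\begin{algorithmic}[1]
\REQUIRE Feature matrix $\mb A$, number of pairs $m$.
\ENSURE Set $T\subseteq[n]$, matrix $\mb S\in\R^{T\times n}$.
\STATE Let the columns of $\mb U$ be an orthonormal basis of the row space of $\mb A$. Denote row $i$ of $\mb U$ by $\mb u_i^\top$.
\FOR{$a=1,\dots,\ell$}
\STATE Set $\alpha_a\leftarrow2^{a+1}d/n$ and $\omega_j\leftarrow1$ for all $j\in[n]$. Below, $\mb H$ stands for the current value of $(d/m)\mb I+\sum_j\omega_j\mb u_j\mb u_j^\top$.
\STATE While some $i\in[n]$ has $\omega_i\mb u_i^\top\mb H^{-1}\mb u_i>\alpha_a$, halve $\omega_i$.
\STATE Set $G_a\leftarrow\{i:\omega_i=1\}\setminus(G_1\cup\dots\cup G_{a-1})$.
\STATE Set $S_{ij}\leftarrow\omega_j\mb u_i^\top\mb H^{-1}\mb u_j$ for $i\in G_a$ and $j\in[n]$.
\ENDFOR
\RETURN $T\leftarrow G_1\cup\dots\cup G_\ell$ and $\mb S$.
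\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{PV: Pivot Relaxation}\label{alg:pr}
\begin{algorithmic}[1]
\REQUIRE Skew-symmetric $\widehat{\mb M}\in\R^{T\times T}$.
\ENSURE Ordering of $T$.
\STATE Find $\mb X\in\cX$ that maximizes $\langle\widehat{\mb M},\mb X\rangle$ up to an additive error of $B\nu$.
\RETURN $T$ sorted by decreasing row sums of $\mb X$.
\end{algorithmic}
\end{algorithm}

\floatname{algorithm}{Algorithm}
\begin{algorithm}[t]
\caption{SPR: Smoothed Pivot Ranking}\label{alg:spr}
\begin{algorithmic}[1]
\REQUIRE Outcomes $\{\mb y_{ij}:(i,j)\in\Xi\}$, features $\mb A$, a $(B,\beta)$-estimator $g$.
\ENSURE Ranking $\se$ of the $n$ items.
\STATE $\mb Y\leftarrow\frac Nm\sum_{(i,j)\in\Xi}g(\mb y_{ij})(\mb e_i\mb e_j^\top-\mb e_j\mb e_i^\top)$, where $\mb e_i$ is a standard basis vector.
\STATE $(T,\mb S)\leftarrow\mathrm{FS}(\mb A,m)$ and $\widehat{\mb M}\leftarrow\mb S\mb Y\mb S^\top$.
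\RETURN $\mathrm{PV}(\widehat{\mb M})$, followed by the items outside $T$ in any order.
\end{algorithmic}
\end{algorithm}

\section{Analysis}
We begin with the main theorem. We then treat unknown links and give a matching lower bound.

\begin{theorem}[\textbf{Efficient ranking with sample complexity independent of the rank}]\label{thm:main}
Let $\mb P\in\cP_n(\psi,r,\mb A)\cap\cP_n^{ST}$, where $r$ and $\mb A\in\R^{d\times n}$ are arbitrary. Let $g$ be a $(B,\beta)$-estimator, $m\ge2d$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm~\ref{alg:spr} returns $\se$ with
\[
\dist(\se,\mb P)\le\frac{C}{\Delta^2}\left(\frac{B^2d\,\ell^5\log(m/\delta)}{m}+\ell^2\beta^2\right),\qquad\ell=\lceil\log_2(m/d)\rceil .
\]
The algorithm evaluates $g$ once per drawn pair and otherwise runs in time polynomial in $n$ and $m$.
\end{theorem}

Substituting Proposition~\ref{prop:g} gives the following. In parts~2 and~3 we choose $K$ so that $\beta\le B/m$.

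\begin{corollary}\label{cor:links}
Let $\epsilon,\Delta\le1$. Algorithm~\ref{alg:spr} achieves $\dist(\se,\mb P)\le\epsilon$ with probability at least $1-\delta$ using:
\begin{enumerate}
\item $m=\tO(d/(\epsilon\Delta^2))$ and $K=1$ for the linear link;
\item $m=\tO(d/(\epsilon\Delta^2))$ and $K=\lceil\log(m)/p_0\rceil$ for the logit link;
\item $m=\tO(d/(\epsilon\Delta^2))$ and $K=O(\log m)$ for the probit or any other analytic link, with constants depending on $\psi$ and $p_0$;
\item $m=\tO(L^2d/(\epsilon\Delta^2))$ and $K=\tO(L^2/(\epsilon\Delta^2))$ for any $L$-Lipschitz link.
\end{enumerate}
\end{corollary}

\begin{remark}
Fix $\psi$ and $p_0$, and take $\delta=n^{-3}$ as in \eqref{eq:old}. Up to logarithms, the number of pairs is smaller than in \eqref{eq:old} by the factor $d/(\kappa^8\epsilon\Delta^2)$, and smaller than the parametric benchmark by the factor $r$. High rank is typical in this model. For the logit link, a small skew-symmetric perturbation of $\mb L$ preserves the true order and generically raises the rank to at least $d-1$. There are then $\binom d2$ free parameters, yet $\tO(d)$ comparisons suffice for fixed $\epsilon$ and $\Delta$.
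\end{remark}

\begin{remark}
With $\mb A=\mb I$ and the linear link, Theorem~\ref{thm:main} gives error $n/(mh^2)$ up to logarithms, in polynomial time. This holds on the whole noisy sorting class of \cite{MWR}, and matches the minimax rate proved there.
\end{remark}

The proof uses three lemmas. They are stated after it and proved in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The running time follows from Lemma~\ref{lem:smooth} and the discussion of $\cX$. We may assume $\beta\le\Delta/2$, since otherwise the bound is trivial. As $\Delta\le\|\mb M\|_\infty\le B+\beta$, we then have $\beta\le B$ and $\Delta\le\|\mb M\|_\infty\le2B$.

Let $t=|T|$, and label the items of $T$ as $1,\dots,t$ in the true order, best first. Let $\mb X$ be the matrix found by Subroutine~\ref{alg:pr}. We shall bound its fractional number of inversions
\[
F=\sum_{1\le i<j\le t}X_{ji}.
\]

\textit{Step 1: comparison with the true order.} Put $s=\lceil t/2^\ell\rceil$, and place item $i$ in bucket $z(i)=\lfloor(i-1)/s\rfloor\in\{0,\dots,2^\ell-1\}$. At most $t(s-1)/2\le\nu/2$ unordered pairs share a bucket. Let $X^*_{ij}$ be $1$, $1/2$ or $0$ according as $z(i)<z(j)$, $z(i)=z(j)$ or $z(i)>z(j)$. By Lemma~\ref{lem:feas}, $\mb X^*\in\cX$.

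For skew-symmetric $\mb W\in\R^{T\times T}$ define $\Phi(\mb W)=\langle\mb W,\mb X^*-\mb X\rangle$. From $X_{ij}+X_{ji}=1$ we get
\begin{equation}\label{eq:Phi}
\Phi(\mb W)=2\sum_{z(i)<z(j)}W_{ij}X_{ji}+\sum_{z(i)=z(j)}W_{ij}X_{ji},
\end{equation}
with sums over ordered pairs. The choice of $\mb X$ gives $\Phi(\widehat{\mb M})\le B\nu$. For the restriction $\mb M_T$ of $\mb M$ to $T\times T$,
\[
\Phi(\mb M_T)=2\sum_{i<j}M_{ij}X_{ji}-\sum_{i<j,\ z(i)=z(j)}M_{ij}\ge2\Delta F-B\nu .
\]
Let $\overline{\mb M}=\Ex\mb Y$, so that $\|\overline{\mb M}-\mb M\|_\infty\le\beta$. Write $\widehat{\mb M}=\mb M_T+\mb D+\mb E$, where
\[
\mb D=\mb S\overline{\mb M}\mb S^\top-\mb M_T,\qquad\mb E=\mb S(\mb Y-\overline{\mb M})\mb S^\top .
\]
Both matrices are skew-symmetric, and we obtain
\begin{equation}\label{eq:basic}
2\Delta F\le2B\nu+|\Phi(\mb D)|+|\Phi(\mb E)|.
\end{equation}

\textit{Step 2: the bias.} By \eqref{eq:M}, $\mb M=\mb U\boldsymbol\Gamma\mb U^\top$ for a matrix $\boldsymbol\Gamma$ with $\|\boldsymbol\Gamma\|_F=\|\mb M\|_F\le2Bn$. Let $\mb S_a$ and $\mb U_a$ consist of the rows of $\mb S$ and $\mb U$ indexed by $G_a$. The $G_a\times G_b$ submatrix of $\mb D$ equals
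\[
\mb S_a(\overline{\mb M}-\mb M)\mb S_b^\top+(\mb S_a\mb U-\mb U_a)\boldsymbol\Gamma(\mb S_b\mb U)^\top+\mb U_a\boldsymbol\Gamma(\mb S_b\mb U-\mb U_b)^\top .
\]
By Lemma~\ref{lem:smooth} its Frobenius norm is at most $n\beta+4B\sqrt\nu$. There are $\ell^2$ such submatrices, and $\|\mb X^*-\mb X\|_F^2\le2F+\nu$. Hence
\begin{equation}\label{eq:bias}
|\Phi(\mb D)|\le\ell\,(n\beta+4B\sqrt\nu)\sqrt{2F+\nu}.
\end{equation}

\textit{Step 3: blocks.} We use a Whitney decomposition of the pairs. For $0\le k\le\ell$, the intervals of level $k$ are $I_{k,x}=\{i\in T:\lfloor z(i)/2^k\rfloor=x\}$. A \textit{block} is a pair $(I,J)=(I_{k,x},I_{k,y})$ of non-empty intervals of one of two kinds:
\begin{itemize}
\item \textit{near}, if $k=0$ and $0\le y-x\le3$;
\item \textit{far}, if $y-x\ge4$ and $\lfloor y/2\rfloor-\lfloor x/2\rfloor\le3$. This forces $y-x\le7$ and $k<\ell$.
\end{itemize}
For $z(i)\le z(j)$, the gap $\lfloor z(j)/2^k\rfloor-\lfloor z(i)/2^k\rfloor$ is non-increasing in $k$ and vanishes at $k=\ell$. The sets $I\times J$ therefore partition $\{(i,j):z(i)\le z(j)\}$. The blocks do not depend on the comparison data, and there are at most $12\cdot2^\ell\le24m/d$ of them.

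For $I,J\subseteq T$ define
\[
w(I)=\sum_{a=1}^\ell\alpha_a|I\cap G_a|,\qquad\rho=\frac{n^2\log(m/\delta)}m,\qquad\theta_{IJ}=\rho\,\ell\,(w(I)+w(J)).
\]
Lemma~\ref{lem:smooth} gives $w(T)\le4d\ell$. An item occurs at most eight times among the near blocks, and at most eight times among the far blocks of each level. Thus
\begin{equation}\label{eq:Theta}
\sum_{\text{blocks}}\theta_{IJ}\le\rho\ell\cdot8(\ell+1)\cdot4d\ell\le\Theta:=64\,\ell^3\log(m/\delta)\,\nu .
\end{equation}
From now on we work on the event of Lemma~\ref{lem:noise}.

\textit{Step 4: the noise.} We claim that there are numbers $f_{IJ}\ge0$ with $\sum_{\text{blocks}}f_{IJ}\le16F+8\nu$ such that every block satisfies
\begin{equation}\label{eq:block}
\Big|\sum_{i\in I,\,j\in J}E_{ij}X_{ji}\Big|\le C\ell B\big(\sqrt{\theta_{IJ}f_{IJ}}+\theta_{IJ}\big).
\end{equation}

Consider a far block $(I,J)=(I_{k,x},I_{k,y})$ and let $V=I_{k,x+2}$. This interval lies strictly between $I$ and $J$. Since $J$ is non-empty, $|V|=2^ks\ge\max\{|I|,|J|\}$. Set
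\[
f_{IJ}=\sum_{v\in V}\Big(\sum_{j\in J}X_{jv}+\sum_{i\in I}X_{vi}\Big),
\]
and choose $v\in V$ for which the bracket is at most $f_{IJ}/|V|$. By \eqref{eq:pivot} with this pivot,
\begin{equation}\label{eq:split}
X_{ji}=(\ell+1)\big(\langle\mb p_j,\mb q_i\rangle+\langle\mb p'_j,\mb q'_i\rangle\big),
\end{equation}
where all vectors have norm at most one, $\|\mb p_j\|^2\le X_{jv}$ and $\|\mb q'_i\|^2\le X_{vi}$. Consequently
\[
\sum_{i\in I}\|\mb q_i\|^2\sum_{j\in J}\|\mb p_j\|^2\le|I|\frac{f_{IJ}}{|V|}\le f_{IJ},\qquad
\sum_{i\in I}\|\mb q'_i\|^2\sum_{j\in J}\|\mb p'_j\|^2\le\frac{f_{IJ}}{|V|}|J|\le f_{IJ}.
\]
Two applications of Lemma~\ref{lem:noise} give \eqref{eq:block}.

Every term of $f_{IJ}$ is a term $X_{j'i'}$ of $F$ whose gap at level $k$ is between $2$ and $5$. This implies $2^k<z(j')-z(i')<6\cdot2^k$, which holds for at most three values of $k$. At a given level the term is counted by at most four blocks through $I\times V$, and by at most one through $V\times J$. So the far blocks contribute at most $15F$ to $\sum f_{IJ}$.

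Now consider near blocks. If $s\ge2$, use \eqref{eq:split} with any pivot and take $f_{IJ}=|I||J|$. These numbers sum to at most $4ts\le8t(s-1)\le8\nu$. If $s=1$, then $I=\{i\}$ and $J=\{j\}$. For $i=j$ take $f_{IJ}=0$, since $E_{ii}=0$. For $i<j$ apply Lemma~\ref{lem:noise} to the scalars $p_j=X_{ji}$ and $q_i=1$, and take $f_{IJ}=X_{ji}$. These numbers sum to at most $F$. This proves the claim.

Summing \eqref{eq:block}, and using \eqref{eq:Phi}, \eqref{eq:Theta} and the Cauchy--Schwarz inequality, we find
\[
|\Phi(\mb E)|\le C\ell B\big(\sqrt{\Theta(F+\nu)}+\Theta\big).
\]
Insert this and \eqref{eq:bias} into \eqref{eq:basic}. Since $\nu\le\Theta$,
\[
\Delta F\le C\ell\,(B\sqrt\Theta+n\beta)\sqrt{F+\nu}+C\ell B\Theta .
\]
The first term on the right is at most $\Delta(F+\nu)/2+C\ell^2(B^2\Theta+n^2\beta^2)/\Delta$. Rearranging and using $\Delta\le2B$ gives
\begin{equation}\label{eq:F}
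F+\nu\le C\ell^2(B^2\Theta+n^2\beta^2)/\Delta^2 .
\end{equation}

\textit{Step 5: rounding.} Let $x_i=\sum_jX_{ij}$ and $x_i^\circ=t-i+1/2$. Then $x_i-x_i^\circ=\sum_{j<i}X_{ij}-\sum_{j>i}X_{ji}$, so $\|\mb x-\mb x^\circ\|_1\le2F$. Let $\widehat x_i=t-\se(i)+1/2$, where $\se(i)$ is the position given to $i$. The vector $\widehat{\mb x}$ is the rearrangement of $\mb x^\circ$ that is ordered like $\mb x$, and this rearrangement minimizes the $\ell_1$ distance to $\mb x$. Hence
\[
\sum_{i\in T}|\se(i)-i|=\|\widehat{\mb x}-\mb x^\circ\|_1\le2\|\mb x-\mb x^\circ\|_1\le4F .
\]
The number of inversions of a permutation is at most its total displacement~\cite{DG}. So $\se$ misorders at most $4F$ pairs inside $T$. By Lemma~\ref{lem:smooth}, at most $n(n-t)\le\nu$ pairs involve an item outside $T$. Thus $\dist(\se,\mb P)\le(4F+\nu)/N$, and \eqref{eq:F} finishes the proof.
\end{proof}

\begin{lemma}[\textbf{Smoothing with arbitrary features}]\label{lem:smooth}
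Subroutine~\ref{alg:fs} performs $O(n\ell\log(nm))$ halvings, and $n-|T|\le nd/m$. For every $a\in[\ell]$:
\begin{enumerate}
\item $\alpha_a|G_a|\le4d$;
\item $\rank(\mb S_a)\le d$ and $\|\mb S_a\|\le1$, and each row and each column of $\mb S_a$ has squared norm at most $\alpha_a$;
\item $\|\mb S_a\mb U-\mb U_a\|\le\sqrt{d/m}$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\textbf{Bucket orders are feasible}]\label{lem:feas}
For any map $z:T\to\{0,\dots,2^\ell-1\}$, the matrix with entries $\frac12\ind(z(i)<z(j))+\frac12\ind(z(i)\le z(j))$ belongs to $\cX$.
\end{lemma}

\begin{lemma}[\textbf{Sampling noise on a block}]\label{lem:noise}
With probability at least $1-\delta$, the following holds for all blocks $(I,J)$ and all vectors $\mb q_i,\mb p_j$ of norm at most one:
\[
\Big|\sum_{i\in I,\,j\in J}E_{ij}\langle\mb p_j,\mb q_i\rangle\Big|\le CB\bigg(\Big(\theta_{IJ}\sum_{i\in I}\|\mb q_i\|^2\sum_{j\in J}\|\mb p_j\|^2\Big)^{1/2}+\theta_{IJ}\bigg).
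\]
\end{lemma}

\subsection{Unknown Links and Optimality}
Algorithm~\ref{alg:spr} uses the link, and for the logit its total number of comparisons grows as $1/p_0$. The next result uses only the signs of $\mb M$.

\begin{theorem}[\textbf{One comparison per pair, any link}]\label{thm:free}
Let $\mb P\in\cP_n(\psi,r,\mb A)\cap\cP_n^{ST}$, $K=1$ and $\epsilon,\delta\in(0,1/2)$. There is an estimator, depending only on the data and on $\mb A$, $r$, $\epsilon$ and $h$, that achieves $\dist(\se,\mb P)\le\epsilon$ with probability at least $1-\delta$ whenever
\[
m\ge\frac{C}{\epsilon h^2}\Big(d\min\Big\{r,\frac1\epsilon\Big\}\log\frac1{\epsilon h}+\log\frac m\delta\Big).
\]
The same holds with $h$ replaced by any positive lower bound on it.
\end{theorem}

The branch with $r$ is the usual rate for a VC class under bounded noise~\cite{MN}, and we claim no novelty for it. The branch with $1/\epsilon$ comes from transitivity.

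\begin{theorem}[\textbf{Lower bound}]\label{thm:lower}
Let $\epsilon\le1/128$, $\Delta\le1/17$ and $p_0\le1/4$ be positive, and let $C\log^3n\le r\le d\le\epsilon n$. There is a matrix $\mb A\in\R^{d\times n}$ with orthonormal rows for which the following holds. If
\[
mK\le c\,\frac{d}{\epsilon\Delta^2}\min\Big\{r,\frac1\epsilon,\frac1{p_0}\Big\},
\]
then for every estimator there is $\mb P\in\cP_n(\logit,r,\mb A)\cap\cP_n^{ST}$, with margin at least $\Delta$ and $P_{\min}\ge p_0$, such that $\Pr(\dist(\se,\mb P)>\epsilon)>1/4$.
\end{theorem}

Both theorems are proved in the appendix. For the logit link with margin at least $\Delta$, where $\Delta\le1$, we have $h\ge\frac12\tanh(\Delta/2)\ge\Delta/5$. Together with Corollary~\ref{cor:links}, the two theorems therefore give the following.

\begin{corollary}
Consider the logit link, sampling with replacement, and parameters as in Theorem~\ref{thm:lower}. In the worst case over $\mb A$ and $\mb P$, the least total number $mK$ of comparisons that gives error at most $\epsilon$ with probability $3/4$ is, up to logarithmic factors,
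\[
\frac{d}{\epsilon\Delta^2}\min\Big\{r,\frac1\epsilon,\frac1{p_0}\Big\}.
\]
The same holds without replacement whenever the number of pairs used by the upper bound is at most $N$.
\end{corollary}

\begin{remark}
Some lower bound on $r$ is needed in Theorem~\ref{thm:lower}, because otherwise the class is empty. Rows $i$ and $j$ of $\mb M$ differ by at least $\Delta$ in coordinate $j$. A volume comparison in the row space then gives $n\le(1+2\|\mb M\|_\infty/\Delta)^{\rank\mb M}$.
\end{remark}

\section{Discussion and Future Directions}
Under the transitive FLR model, an accurate ranking can be computed from a number of comparisons that is nearly linear in the feature dimension, whatever the rank of the latent matrix. For the logit link, our upper and lower bounds match up to logarithms in the range of Theorem~\ref{thm:lower}. The results are theoretical and we report no experiments. The semidefinite program has polynomial size but is large, and we have not tried to minimize the logarithmic factors. Two questions remain open. One is whether $\tO(d/(\epsilon\Delta^2))$ comparisons suffice for the logit link with fixed $p_0$ when each pair is compared only once. The other is whether the bound of Theorem~\ref{thm:free} can be attained in polynomial time.

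\begin{thebibliography}{99}
\bibitem{BES} Ben-David, S.; Eiron, N.; and Simon, H.~U. 2002. Limitations of learning via embeddings in Euclidean half spaces. \emph{Journal of Machine Learning Research} 3.
\bibitem{Bi} Birg\'e, L. 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. \emph{Annales de l'IHP Probabilit\'es et Statistiques} 42.
\bibitem{BM} Braverman, M., and Mossel, E. 2008. Noisy sorting without resampling. In \emph{SODA}.
\bibitem{CHD15} Chiang, K.-Y.; Hsieh, C.-J.; and Dhillon, I.~S. 2015. Matrix completion with noisy side information. In \emph{NIPS}.
\bibitem{CHD17} Chiang, K.-Y.; Hsieh, C.-J.; and Dhillon, I.~S. 2017. Rank aggregation and prediction with item features. In \emph{AISTATS}.
\bibitem{CLMMPS} Cohen, M.~B.; Lee, Y.~T.; Musco, C.; Musco, C.; Peng, R.; and Sidford, A. 2015. Uniform sampling for matrix approximation. In \emph{ITCS}.
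\bibitem{DG} Diaconis, P., and Graham, R.~L. 1977. Spearman's footrule as a measure of disarray. \emph{Journal of the Royal Statistical Society B} 39.
\bibitem{FC} Fei, Y., and Chen, Y. 2019. Exponential error rates of SDP for block models: beyond Grothendieck's inequality. \emph{IEEE Transactions on Information Theory} 65.
\bibitem{GJ} Goldberg, P.~W., and Jerrum, M.~R. 1995. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18.
\bibitem{GCV} Graf, M.; Carpentier, A.; and Verzelen, N. 2024. Optimal level set estimation for non-parametric tournament and crowdsourcing problems. arXiv:2408.15356.
\bibitem{GJR} Gr\"otschel, M.; J\"unger, M.; and Reinelt, G. 1984. A cutting plane algorithm for the linear ordering problem. \emph{Operations Research} 32.
\bibitem{GV} Gu\'edon, O., and Vershynin, R. 2016. Community detection in sparse networks via Grothendieck's inequality. \emph{Probability Theory and Related Fields} 165.
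\bibitem{Ha} Haussler, D. 1995. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory A} 69.
\bibitem{JL} Johnson, W.~B., and Lindenstrauss, J. 1984. Extensions of Lipschitz mappings into a Hilbert space. \emph{Contemporary Mathematics} 26.
\bibitem{KTDEI} Kad{\i}o\u{g}lu, B.; Tian, P.; Dy, J.; Erdo\u{g}mu\c{s}, D.; and Ioannidis, S. 2021. On the sample complexity of rank regression from pairwise comparisons. arXiv:2105.01463.
\bibitem{KP} Kwapie\'n, S., and Pe{\l}czy\'nski, A. 1970. The main triangle projection in matrix spaces and its applications. \emph{Studia Mathematica} 34.
\bibitem{LJJVY} Lee, J.; Jang, K.; Jun, K.-S.; Vojnovi\'c, M.; and Yun, S.-Y. 2026. GL-LowPopArt: a nearly instance-wise minimax-optimal estimator for generalized low-rank trace regression. In \emph{AISTATS}. arXiv:2506.03074.
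\bibitem{MWR} Mao, C.; Weed, J.; and Rigollet, P. 2018. Minimax rates and efficient algorithms for noisy sorting. In \emph{ALT}. arXiv:1710.10388.
\bibitem{MN} Massart, P., and N\'ed\'elec, \'E. 2006. Risk bounds for statistical learning. \emph{Annals of Statistics} 34.
\bibitem{NP} Nacu, \c{S}., and Peres, Y. 2005. Fast simulation of new coins from old. \emph{Annals of Applied Probability} 15(1A):93--115.
\bibitem{NR} Niranjan, U.~N., and Rajkumar, A. 2017. Inductive pairwise ranking: going beyond the $n\log(n)$ barrier. In \emph{AAAI}. arXiv:1702.02661.
\bibitem{RA} Rajkumar, A., and Agarwal, S. 2016. When can we rank well from comparisons of $O(n\log n)$ non-actively chosen pairs? In \emph{COLT}.
\bibitem{SR} Saha, A., and Rajkumar, A. 2018. Ranking with features: algorithm and a graph theoretic analysis. arXiv:1808.03857.
\bibitem{Tr} Tropp, J.~A. 2012. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics} 12.
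\bibitem{YM} Yang, Y., and Ma, C. 2026. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.
\end{thebibliography}

\appendix
\section{Proof of Proposition~\ref{prop:g}}
\begin{proof}
For part~1 take $g(y)=2y-1$.

For part~2, let $x$ be the number of ones among the $K$ outcomes. Take $g=H_x-H_{K-x}$, where $H_x=\sum_{k=1}^x1/k$. Then $|g|\le1+\log K$. From $H_x=\int_0^1(1-(1-u)^x)\,du/u$ we get
\[
\Ex H_x=\int_0^1\frac{1-(1-pu)^K}u\,du=\int_0^p\frac{1-(1-u)^K}u\,du .
\]
Therefore $\Ex g=\logit(p)-\int_{1-p}^p(1-u)^K\,du/u$. The absolute value of the last integral is at most $p_0^{-1}\int_{p_0}^\infty e^{-Ku}du=e^{-Kp_0}/(Kp_0)$.

For part~3 we use the following result \cite[Theorem~2 and Proposition~21]{NP}. Let $f$ be real analytic on a closed subinterval of $(0,1)$, with values in $(0,1)$. Then a Bernoulli$(f(p))$ variable can be generated from independent Bernoulli$(p)$ variables without knowing $p$, and the probability of needing more than $K$ inputs decays exponentially in $K$, uniformly on the interval. Apply this to $f=(1+\phi/B)/2$, which takes values in $[1/4,3/4]$. If the procedure stops within $K$ inputs, let $g=B$ for output $1$ and $g=-B$ for output $0$. Otherwise let $g=0$. Without the truncation the mean would be $\phi(p)$, so the bias is at most $B$ times the probability of not stopping.

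For part~4, let $\bar y$ be the mean outcome, and let $g$ be the value of $\phi$ at the point of $[p_0,1-p_0]$ nearest to $\bar y$. Since $\phi$ is $L$-Lipschitz there and $\phi(1/2)=0$, we have $|g|\le L/2$. The bias is at most $L\,\Ex|\bar y-p|\le L/(2\sqrt K)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:smooth}}
\begin{proof}
The counting argument follows \cite{CLMMPS}. Fix a round $a$, and write $\lambda=d/m$ and $\tau_i=\omega_i\mb u_i^\top\mb H^{-1}\mb u_i$. Since $\tau_i\le\omega_i/\lambda$, a weight is halved only while it exceeds $\lambda\alpha_a$. This happens $O(\log(nm))$ times per item.

Each halving decreases $\mb H$ in the semidefinite order, so the numbers $\mb u_i^\top\mb H^{-1}\mb u_i$ never decrease. An item whose weight has been halved thus has $\tau_i>\alpha_a/2$ at the end of the round. As $\sum_i\tau_i\le d$, there are at most $2d/\alpha_a=2^{-a}n$ such items. They include all items outside $G_1\cup\dots\cup G_a$. Hence $n-|T|\le2^{-\ell}n\le nd/m$. Also $|G_a|\le2^{1-a}n$ for all $a$, which is part~1.

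Let $\boldsymbol\Omega$ be the diagonal matrix of the final weights of round $a$, and let $\mb Q=\boldsymbol\Omega^{1/2}\mb U\mb H^{-1}\mb U^\top\boldsymbol\Omega^{1/2}$. Then $\mb 0\preceq\mb Q\preceq\mb I$ and $(\mb Q^2)_{ii}\le Q_{ii}=\tau_i\le\alpha_a$. So every row and column of $\mb Q$ has squared norm at most $\alpha_a$. The weights equal one on $G_a$, and so $\mb S_a$ consists of rows of $\mb Q\boldsymbol\Omega^{1/2}$. Part~2 follows because all weights are at most one.

Finally, $\mb S_a\mb U=\mb U_a\mb H^{-1}(\mb H-\lambda\mb I)=\mb U_a-\lambda\mb U_a\mb H^{-1}$. Since $\mb U_a^\top\mb U_a\preceq\mb H$, we have $\lambda\|\mb U_a\mb H^{-1}\|\le\lambda\|\mb H^{-1/2}\|\le\sqrt\lambda$. This is part~3.
\end{proof}

\section{Proof of Lemma~\ref{lem:feas}}
\begin{proof}
Only \eqref{eq:pivot} needs checking. The matrices satisfying it form a convex set. It is therefore enough to check it for $R_{ij}=\ind(z(i)<z(j))$ and for $R_{ij}=\ind(z(i)\le z(j))$.

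Write each $z(i)$ as a binary string of length $\ell$. Summing over binary strings $\xi$ of length less than $\ell$,
\begin{equation}\label{eq:dyadic}
\ind(z(i)<z(j))=\sum_\xi\ind(z(i)\text{ begins with }\xi0)\,\ind(z(j)\text{ begins with }\xi1).
\end{equation}
This is an inner product of two $0$--$1$ vectors with at most $\ell$ ones each. Adding $\ind(z(i)=z(j))$ requires one more non-zero coordinate in each vector. In both cases, then, $R_{ij}=(\ell+1)\langle\mb p_i,\mb q_j\rangle$ with vectors of norm at most one.

Fix $v$. If $R_{ij}=1$ and $R_{iv}=0$, then $R_{vj}=1$. Hence
\[
\frac{R_{ij}}{\ell+1}=\langle R_{iv}\mb p_i,\mb q_j\rangle+\langle(1-R_{iv})\mb p_i,R_{vj}\mb q_j\rangle .
\]
The first term defines a member of $\cF(\mb R_{\cdot v},\mb 1)$ and the second a member of $\cF(\mb 1,\mb R_{v\cdot})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:noise}}
\begin{proof}
We use the matrix Bernstein inequality \cite[Theorem~1.6]{Tr}. Let $\mb W_\tau$ be independent, centered $d_1\times d_2$ matrices of norm at most $R$. Suppose that $\sum\Ex\mb W_\tau\mb W_\tau^\top$ and $\sum\Ex\mb W_\tau^\top\mb W_\tau$ have norm at most $\varsigma^2$. Then $\|\sum\mb W_\tau\|\le\varsigma\sqrt{2x}+2Rx/3$ with probability at least $1-(d_1+d_2)e^{-x}$.

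Consider an independent design. Fix a block $(I,J)$ and $a,b\in[\ell]$, and put $I_a=I\cap G_a$ and $J_b=J\cap G_b$. Let $\mb S'$ and $\mb S''$ consist of the rows of $\mb S$ indexed by $I_a$ and $J_b$, and denote their columns by $\mb s'_i$ and $\mb s''_i$. By Lemma~\ref{lem:smooth}, both matrices have rank at most $d$ and norm at most one, and
\[
\|\mb s_i'\|^2\le\alpha_a,\quad\|\mb s''_i\|^2\le\alpha_b,\quad\|\mb S'\|_F^2\le w(I_a),\quad\|\mb S''\|_F^2\le w(J_b).
\]
The submatrix $\mb E_{I_aJ_b}$ equals $\sum_\tau(\mb W_\tau-\Ex\mb W_\tau)$, where a trial $\tau$ that yields $(i,j)$ contributes
\[
\mb W_\tau=\frac Nm\,g(\mb y_{ij})\big(\mb s'_i(\mb s''_j)^\top-\mb s'_j(\mb s''_i)^\top\big)
\]
and an empty trial contributes zero. Thus $\|\mb W_\tau\|\le(n^2B/m)\sqrt{\alpha_a\alpha_b}$. Since each pair appears $m/N$ times in expectation,
\[
\sum_\tau\Ex\mb W_\tau\mb W_\tau^\top\preceq\frac{2NB^2}m\sum_{i\ne j}\|\mb s''_j\|^2\,\mb s'_i(\mb s'_i)^\top\preceq\frac{n^2B^2}m\,w(J_b)\,\mb I .
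\]
The transposed sum obeys the same bound with $w(I_a)$. Centering does not increase these sums, and it at most doubles the norm bound. The row and column spaces of all the summands lie in fixed spaces of dimension at most $d$, so we may take $d_1,d_2\le d$.

Choose $x=\log(336\,m^{3/2}\ell^2/\delta)\le C\log(m/\delta)$. There are at most $24m\ell^2/d$ choices of a block and of $(a,b)$. A union bound, with the factor $7\sqrt m$ for sampling without replacement, shows that with probability at least $1-\delta$ all of them satisfy
\begin{equation}\label{eq:op}
\|\mb E_{I_aJ_b}\|\le CB\Big(\sqrt{\rho\,(w(I_a)+w(J_b))}+\rho\sqrt{\alpha_a\alpha_b}\Big).
\end{equation}

Now take any vectors as in the lemma. Put $\chi_a=\sum_{i\in I_a}\|\mb q_i\|^2\le|I_a|$ and $\pi_b=\sum_{j\in J_b}\|\mb p_j\|^2\le|J_b|$. The quantity to be bounded is at most $\sum_{a,b}\|\mb E_{I_aJ_b}\|\sqrt{\chi_a\pi_b}$. We treat the two terms of \eqref{eq:op} by the Cauchy--Schwarz inequality:
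\begin{align*}
\sum_{a,b}\sqrt{\rho\,(w(I_a)+w(J_b))}\sqrt{\chi_a\pi_b}&\le\Big(\theta_{IJ}\sum_a\chi_a\sum_b\pi_b\Big)^{1/2},\\
\rho\sum_{a,b}\sqrt{\alpha_a\chi_a\,\alpha_b\pi_b}&\le\rho\,\ell\sqrt{w(I)w(J)}\le\theta_{IJ}.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:free}}
\begin{proof}
Let $\eta=\epsilon/8$. A \textit{candidate} is a map $f$ from the pairs $i<j$ to $\{-1,0,1\}$ with at most $\eta N$ zeros. We first construct a family $\cH$ of candidates, without knowledge of $\mb P$, such that
\[
\log|\cH|\le Cd\min\{r,1/\epsilon\}\log(1/(\epsilon h))
\]
and some $f^*\in\cH$ has $f^*_{ij}M_{ij}<0$ on at most $h\eta N/2$ pairs. We use Haussler's theorem~\cite{Ha}: a set system of VC dimension $V$ on a finite ground set has a $\zeta$-cover of size at most $e(V+1)(2e/\zeta)^V$. This means that every member of the system differs from some set of the cover on at most a $\zeta$ fraction of the ground set.

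\textit{The case $r\le1/\epsilon$.} By \eqref{eq:M}, $M_{ij}$ is a polynomial of degree two in the $4dr$ entries of two $d\times2r$ factors. A set system defined by one polynomial inequality of degree two in $p$ real parameters has VC dimension $O(p)$, by Warren's bound on sign patterns~\cite{GJ}. So the possible sets $\{(i,j):i<j,\ M_{ij}>0\}$ have VC dimension $O(dr)$. Let $\cH$ consist of the $\pm1$ indicators of an $(h\eta/2)$-cover.

\textit{The case $r>1/\epsilon$.} Let $k=\lceil4/\eta\rceil$. The halfspaces $\{i:\langle\mb a_i,\mb v\rangle>0\}$, $\mb v\in\R^d$, have VC dimension at most $d$. Take an $h\eta/(8k)$-cover of them. Given a list of $k$ sets from the cover, let $z(i)$ be the number that contain $i$, and put $f_{ij}=\sign(z(i)-z(j))$. Let $\cH$ consist of all candidates obtained in this way. It has the required size.

To find $f^*$, cut the true order into at most $k$ consecutive buckets of size at most $\lceil n/k\rceil$. At most $n^2/(2k)\le\eta N/2$ pairs share a bucket. If $j$ is the first item of a bucket, the items in earlier buckets form the set $\{i:M_{ij}>0\}$, which is a halfspace by \eqref{eq:M}. List these halfspaces, and pad the list to length $k$ with empty ones. The resulting map has the correct sign on every pair from different buckets, and it is zero on the other pairs. Replacing each halfspace by its approximation in the cover changes $z$ on at most $h\eta n/8$ items. It thus changes the map on at most $h\eta n^2/8\le h\eta N/2$ pairs. The new map is the required candidate $f^*$.

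\textit{Selection.} We choose among the candidates by pairwise tests, in the manner of Le Cam and Birg\'e~\cite{Bi}. Let $O(f,f')$ be the set of pairs with $f_{ij}f'_{ij}=-1$. Call $f\in\cH$ a \textit{winner} if
\[
\sum_{(i,j)\in\Xi}\ind\big((i,j)\in O(f,f')\big)\,f_{ij}\,(2y_{ij}-1)>0
\]
for every $f'\in\cH$ with $|O(f,f')|\ge\eta N$. Take $f=f^*$ and such an $f'$, and write $O=O(f^*,f')$. A pair on which $f^*$ is correct has $f^*_{ij}(2P_{ij}-1)\ge2h$, and any other pair has $f^*_{ij}(2P_{ij}-1)\ge-1\ge2h-2$. So the sum has mean at least
\[
\frac mN\big(2h|O|-h\eta N\big)\ge\frac{hm|O|}N .
\]
Under an independent design its variance is at most $m|O|/N$, and its centered terms are bounded by $2$. By Bernstein's inequality it is non-positive with probability at most $\exp(-h^2\eta m/3)$. Hence $f^*$ is a winner except with probability $7\sqrt m\,|\cH|\exp(-h^2\eta m/3)\le\delta$.

Let $\widehat f$ be any winner, or any candidate if there is no winner. If $f^*$ is a winner, then $|O(\widehat f,f^*)|<\eta N$, because the test sums of $\widehat f$ against $f^*$ and of $f^*$ against $\widehat f$ are negatives of each other. A pair with $\widehat f_{ij}\neq\sign M_{ij}$ is a zero of $\widehat f$, a zero of $f^*$, a pair with $f^*_{ij}M_{ij}<0$, or a member of $O(\widehat f,f^*)$. There are at most $4\eta N$ such pairs. Return a permutation whose signs disagree with $\widehat f$ on the fewest pairs. By the triangle inequality its error is at most $8\eta=\epsilon$.
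\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
We apply Assouad's method to a family in which several groups of items share the same features.

\textit{A base order of low rank.} This step uses the random projection argument familiar from \cite{BES}. Let $k=\lceil\log_2n\rceil$. By \eqref{eq:dyadic}, $\ind(i<j)$ is an inner product of vectors of squared norm at most $k$. The Johnson--Lindenstrauss lemma~\cite{JL} maps these $2n$ vectors into dimension $O(\zeta^{-2}\log n)$ while changing each inner product by at most $\zeta k$. With $\zeta=1/(6k)$ we obtain a matrix $\mb Z$ of rank $O(\log^3n)$ with $|Z_{ij}-\ind(i<j)|\le1/6$. Then $\mb G=\frac32(\mb Z-\mb Z^\top)$ is skew-symmetric, and $1\le G_{ij}\le2$ for $i<j$. If the constant $C$ in the theorem is large enough, then $\rank\mb G\le r/4$ and $r\ge8$.

\textit{The family.} Put
\[
b=\Big\lfloor\min\Big\{\frac r8,\frac1{128\epsilon},\frac1{p_0}\Big\}\Big\rfloor\ge1,\qquad q=\lfloor d/2\rfloor,\qquad u=\Big\lceil\frac nq\sqrt{\frac{8\epsilon}b}\,\Big\rceil .
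\]
The number inside the ceiling is at least one, because $b\le1/\epsilon$ and $q\le\epsilon n$. Hence
\begin{equation}\label{eq:sizes}
8\epsilon n^2\le bq^2u^2\le32\epsilon n^2,\qquad 2bqu\le4n\sqrt{8\epsilon b}\le n .
\end{equation}
Form $b$ disjoint groups of $2qu$ items. Each group has $u$ items of each type $1,\dots,q$ and $qu$ items of type $0$. The remaining items form group $b+1$ and have type $0$. Write $t(i)$ for the group of item $i$ and $s(i)$ for its type. For $\xi\in\{-1,1\}^{q\times b}$, extended by $\xi_{0,t}=\xi_{s,b+1}=0$, define
\[
M^\xi_{ij}=\Delta G_{ij}+\mu\,\sign(t(j)-t(i))+3\Delta\big(\xi_{s(i),t(j)}-\xi_{s(j),t(i)}\big),
\]
where $\mu=\logit(1-p_0)-8\Delta$. Let $\mb P^\xi=\logit^{-1}(\mb M^\xi)$.

The first and third terms together have absolute value at most $8\Delta$. Also $\mu-8\Delta\ge\log3-16/17\ge\Delta$. So an item in an earlier group beats one in a later group with margin at least $\Delta$. Inside group $t$, items are ordered by decreasing $\xi_{s(i),t}$ and then by index, again with margin at least $\Delta$. Thus $\mb P^\xi$ is transitive. Moreover $\|\mb M^\xi\|_\infty\le\logit(1-p_0)$, so $P^\xi_{\min}\ge p_0$.

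The three terms have ranks at most $r/4$, $b+1$ and $2b$, so $\rank\mb M^\xi\le r$. Every column of $\mb M^\xi$ lies in the span of the columns of $\mb G$, the $b+1$ group indicators, and the indicators of the types $1,\dots,q$. This space does not depend on $\xi$, and its dimension is at most $d/4+d/8+1+d/2\le d$. Let $\mb A$ have $d$ orthonormal rows whose span contains it. By skew-symmetry, $\mb M^\xi=\mb A^\top(\mb A\mb M^\xi\mb A^\top)\mb A$. Hence $\mb P^\xi\in\cP_n(\logit,r,\mb A)$.

\textit{Information about one sign.} Changing $\xi_{s,t}$ affects only pairs formed by an item of type $s$ and an item of group $t$. At most $2qu^2$ of these lie inside a group, and at most $2bqu^2$ join different groups. Each affected logit changes by at most $6\Delta$.

The Kullback--Leibler divergence between Bernoulli laws with logits $x$ and $x'$ is at most $\frac12(x-x')^2$ times the largest derivative of $\logit^{-1}$ between $x$ and $x'$. The derivative at $x$ is at most $\min\{1/4,e^{-|x|}\}$. For pairs that join different groups it is thus at most $e^{16\Delta}p_0/(1-p_0)\le4p_0$. In both sampling schemes the law of $\Xi$ does not depend on $\xi$, and each pair is compared $mK/N$ times in expectation. So the divergence between the two laws of the data is at most
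\[
\frac{mK}N\cdot2qu^2\cdot18\Delta^2\Big(\frac14+4bp_0\Big)\le\frac{C\,mK\epsilon\Delta^2}{bq},
\]
by $bp_0\le1$ and \eqref{eq:sizes}. We have $bq\ge d\min\{r,1/\epsilon,1/p_0\}/768$. If $c$ is small enough, the divergence is therefore at most $1/8$. By Pinsker's inequality, the total variation distance is at most $1/4$.

\textit{Conclusion.} Draw $\xi$ uniformly at random. In group $t$, the items of type $s$ precede those of type $0$ exactly when $\xi_{s,t}=1$. Let $\widehat\xi_{s,t}$ be the majority orientation that $\se$ gives to these $qu^2$ pairs, with ties broken arbitrarily. By the total variation bound, $\Pr(\widehat\xi_{s,t}\ne\xi_{s,t})\ge3/8$. The number $D\le bq$ of wrong signs thus has mean at least $3bq/8$, and so $\Pr(D>bq/8)\ge2/7$. Each wrong sign accounts for at least $qu^2/2$ misordered pairs, and different signs involve disjoint sets of pairs. When $D>bq/8$, \eqref{eq:sizes} gives
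\[
\dist(\se,\mb P^\xi)>\frac{bq^2u^2}{16N}\ge\epsilon .
\]
Hence for some $\xi$ the error exceeds $\epsilon$ with probability at least $2/7>1/4$.
\end{proof}

\end{document}
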